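# Ω(n^{8/7}) Exactly Halving Subset Comparisons for Most Users under a Uniform Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—A negotiating agent that knows only the best and worst outcomes of a user with linear additive utility can ask which of two disjoint sets of issues has more weight. Such a query guarantees a full bit of information when it halves the posterior exactly. For the uniform prior on $n$ issue weights, Magra, Baarslag and Spreij showed that $n-1$ halving queries can be asked in a row. For the same prior, we construct a deterministic strategy that asks only halving queries, and asks $\Omega(n^{8/7})$ of them for all users outside a set of prior mass $\exp(-\Omega(n^{1/7}))$. Every query bisects an edge of the posterior simplex. The strategy takes time $\exp(O(n^{1/7}\log n))$. We do not prove that this length can be reached for every user, nor that the exponent is optimal.**

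## I. Introduction

An agent that negotiates for a person must first learn what that person values. Each question costs the user some effort, so it is natural to ask how long the agent can keep finding questions that are as informative as possible.

Magra, Baarslag and Spreij [1] make this precise through the information potential of a query, which is the number of bits it guarantees. They study linear additive utilities with a uniform prior on the $n$ issue weights. When only the best and worst outcomes are known, their queries compare the total weights of two disjoint sets of issues. Their Theorem 2 gives $n-1$ successive comparisons of this kind, each halving the posterior exactly. We know of no longer sequence in the literature.

Related work changes either the queries or the goal. With a continuum of alternatives, a cutting hyperplane can be positioned freely [2], [3]. Comparisons between subsets suffice to decide Subset-Sum [4] and to optimize over any set family [5] with a near-quadratic number of queries, but those queries need not halve a posterior.

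This paper shows that, under the uniform prior, the length $n-1$ can be improved by a polynomial factor for most users. We obtain $\Omega(n^{8/7})$ halving queries outside a set of prior mass $\exp(-\Omega(n^{1/7}))$. More generally, for $b$ between a large constant and a small multiple of $n^{1/7}$, we obtain $\Omega(bn)$ queries outside a set of mass $\exp(-\Omega(n/b^6))$, in time $2^{O(b\log b)}n^{O(1)}$.

The result passes a natural barrier at $n\log^2 n$ queries. A halving sequence of larger order must contain a comparison that is better balanced than the output of the Karmarkar–Karp differencing method [6] (see Proposition 1). The difficulty is to reach such comparisons while every query along the way is exactly halving and uses each issue at most once.

Three ingredients come from earlier work. Our elementary step is a geometric form of the race between exponential variables used to analyze differencing [7]–[9]. Recording a card's history by binary digits is standard for riffle shuffles [10]. Lemma 6 is a second moment argument of the kind used for random partitioning [11]. The new ingredient is a self-renewing supply of auxiliary vectors that keeps all coefficients in $\{-1,0,1\}$.

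Section II sets up the framework, section III presents the strategy, and section IV bounds its probability of stopping early.

## II. The Information Framework

The user's weight vector $\theta^*$ lies in the standard simplex $\Delta^{n-1}$, and the prior $\Pi$ is uniform. As in [1], let $\omega^S$ be the outcome that is best on the issues in $S$ and worst on the others. For disjoint $S$ and $T$, comparing $\omega^S$ with $\omega^T$ reveals whether $(1_S-1_T)\cdot\theta^*\ge0$. We therefore identify the query space $\mathcal Q_{n,1}$ of [1] with the *ternary* vectors, that is, with $\{-1,0,1\}^n$.

The posterior set consists of the weights consistent with the answers so far. We ignore its boundary, which has mass zero. The information potential of a query is $-\log_2$ of the posterior probability of its likelier answer. A query is *halving* if this potential takes its largest possible value, 1. A sequence of halving queries thus solves Problem 1 of [1].

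### A. Edge Bisections

**Definition 1 (Gaps).** Our strategy maintains linearly independent vectors $g_1,\dots,g_n\in\mathbb Z^n$, called *gaps*, with integer *levels* $\ell_1,\dots,\ell_n$. They satisfy $\sum_i2^{\ell_i}g_i=\mathbf 1$, and the posterior set is

$$\{\theta\in\mathbb R^n:\ \mathbf 1\cdot\theta=1,\ g_i\cdot\theta\ge0\text{ for all }i\}.$$

Initially the gaps are the unit vectors, all at level 0.

**Lemma 1.** Let $g,g'$ be distinct gaps at level $\ell$. Asking for the sign of $(g'-g)\cdot\theta^*$ halves the posterior. If $g$ has the smaller value, Definition 1 is restored by moving $g$ to level $\ell+1$ and replacing $g'$ with $g'-g$ at level $\ell$. The other answer is symmetric.

*Proof.* The numbers $2^{\ell_i}g_i\cdot\theta$ are the barycentric coordinates of the posterior simplex. The question compares two of them, so it bisects an edge and halves the volume. For the update, the inequalities for $g$ and $g'-g$ imply the one for $g'$, and $2^{\ell+1}g+2^\ell(g'-g)=2^\ell(g+g')$. □

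All our queries will be of this kind. The task is to keep them ternary.

### B. Chains and Riffles

A *chain* is a sequence of points $P_0,P_1,\ldots\in\mathbb Z^n$ whose increments are distinct gaps of a common level. Translating a chain or reordering its increments gives another chain.

**Definition 2 (Riffle).** Let $P,Q$ be chains of the same level, with $P_0=Q_0$ and no gap in common. Their *riffle* is a sequence starting at $P_0$. Each step takes the first points $P_i,Q_j$ with $i,j\ge1$ that have not yet been output, queries $P_i-Q_j$, and outputs the point with the smaller value at $\theta^*$.

**Lemma 2.** Every query of a riffle is of the kind in Lemma 1. The output is a chain one level higher, and no gap outside $P$ and $Q$ is affected.

*Proof.* Let $R$ be the last point output. By induction, $P_i-R$ and $Q_j-R$ are gaps at the original level, and the query is their difference. If $P_i$ is output, then $P_i-R$ moves up a level, while $Q_j-P_i$ and $P_{i+1}-P_i$ are gaps at the original level. The other case is symmetric. □

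The decision rule of [1] is a single riffle whose two chains receive new unit vectors as needed.

When $\theta^*\sim\Pi$, each step chooses its side by a fair coin, whatever happened before. We may therefore give each riffle its own independent infinite *tape* of fair bits, from which it reads its choices. This does not change the distribution of the run.

## III. Long Optimal Query Sequences

The plan is to cut a long chain in two, riffle the halves, and repeat $b$ times. The halves need a common starting point, and simply translating one onto the other lets the coefficients grow. Instead we put a short chain, called a ramp, in front of each half. The ramps make the relative translation a signed sum of coordinates that occur nowhere else in the two halves.

A ramp must itself have small coefficients at every point. We arrange this with auxiliary gaps called switches. Switches carry unwanted coordinates, so we pack them into kits in which those coordinates cancel. One ramp suffices to make many new switches, which keeps the process supplied.

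Let $b$ be a large integer, and let $p>0$ be the absolute constant of Lemma 6 below. Set

$$h=1100b^2,\qquad J=4h,\qquad W=\lceil 4(J+1)/p\rceil,$$

$$\rho=Wh+(2J+2)(h+2J)+4J(100J+1),\qquad N=6b\rho .$$

Then $\rho=\Theta(b^4)$ and $N=\Theta(b^5)$. We use $4J+1$ disjoint *groups* of $33N$ coordinates each, so the number of coordinates used is

$$n_b=33N(4J+1)=\Theta(b^7).$$

All groups run the same procedure. We describe it for one group $G$.

### A. Decks

Choose $r$ with $16N\le2^r<32N$.

**Lemma 3.** Using at least $rN$ ternary queries within $G$, we can build a chain $D_0$ of $N$ points at level $r$. These points are $0/1$ vectors and carry independent uniform labels in $[2^r]$. Points with different labels have disjoint supports, and a point whose label occurs only once is a unit vector.

*Proof.* Take a complete binary tree of depth $r$. Each leaf supplies a chain $0,e_{i_1},e_{i_1}+e_{i_2},\dots$, drawing a new coordinate of $G$ whenever it is asked for a point. Each internal node riffles the outputs of its children, and requests a point only when its next query needs one. Let $D_0$ consist of the first $N$ nonzero points output by the root, each labeled by its leaf.

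At the end, at most one point is waiting at each internal node, so fewer than $N+2^r\le33N$ coordinates are drawn. Every query is a difference of $0/1$ vectors. Every point of $D_0$ has been output by $r$ nodes, which accounts for $rN$ queries. Finally, by induction up the tree, each node outputs independent uniform labels from the leaves below it. □

We call the points of $D_0$ *cards*. A card is *single* if its label occurs only once, in which case it has a coordinate of its own. The remaining coordinates of $G$ are *common*.

At stage $d\le b$ the group holds a *deck* $D_d$, which is a chain of $N_d=N-3\rho d\ge N/2$ cards at level $r+d$. Each card has the form

$$x+z(m),\qquad\text{where } z(m):=\sum_{j=1}^d m_jz_j,\quad m\in\{0,1\}^d. \tag{1}$$

Here $x$ is a card of $D_0$, called the *origin*, and distinct cards have distinct origins. We call $m$ the *address* and its entries *digits*. The *shifts* $z_1,\dots,z_d$ are nonzero ternary vectors with disjoint supports. These supports consist of coordinates of single cards that are no longer origins of cards in the deck.

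A card $X$ of $D_d$ is single if its origin is, and we then write $e_X$ for that origin. Digits $j\le d-2$ are *old*, and the remaining one or two, if any, are *new*. A card is *plain* if it is single and its new digits are zero.

**Definition 3 (Tame vector).** A *territory* is a set $U\subseteq[n]$ that avoids the common coordinates of $G$ and the supports of $z_1,\dots,z_d$. A vector is *tame on $U$* if it equals $z(m)+x+y$, where $m\in\{0,1\}^d$, $x$ is a $0/1$ vector supported on the common coordinates, and $y$ is ternary and supported on $U$. We again call $m$ its address.

Checking each type of coordinate gives the rule that we use for all remaining queries:

$$\text{vectors tame on disjoint territories have a ternary difference.}\tag{2}$$

In particular, any two cards of one deck have a ternary difference.

### B. Switches, Kits and Ramps

All gaps in this subsection are at level $r+d$.

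**Definition 4 (Switch).** A *switch* for digit $j$ on a territory $U$ consists of a *raising* gap $z_j+y$ and a *lowering* gap $-z_j+y'$, where $y$, $y'$ and $y+y'$ are ternary and supported on $U$. Its *sum* is $y+y'$.

**Definition 5 (Kit).** A *kit* on a territory $U$ consists of a chain $B_0,\dots,B_k$ and a set $\Sigma$ of switches, with at most $2J$ gaps in all and no gap repeated. There are at least $b+1$ switches for each old digit. The switches have pairwise disjoint territories $U_s\subseteq U$, and their sums $\sigma_s$ satisfy the following.

1) Each $B_i$ is tame on $U$. For each $s\in\Sigma$, its restriction to $U_s$ is $0$ or $-\sigma_s$.

2) For some addresses $\alpha,\alpha'$ whose new digits are zero, and some $\kappa$ supported on $U$,
$$B_0=z(\alpha),\qquad B_k+\sum_{s\in\Sigma}\sigma_s=z(\alpha')+\kappa .$$

For $d\le2$ there are no old digits. We then use the *trivial kit*, which has the one point $B_0=0$, no switches and an empty territory.

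A *window* is a run of $h$ consecutive cards. A *target* is a vector $w\in\{-1,0,1,2\}^d$ whose new digits lie in $\{0,1\}$. A *solution* for $w$ is a list of $2b+1$ disjoint pairs $(X_t,X_t')$ of single cards such that:

- $X_t'$ immediately follows $X_t$ in the deck;
- all these cards are plain, except possibly $X'_{2b+1}$;
- the address differences satisfy $\sum_t\big(m(X_t')-m(X_t)\big)=w$.

The pairs need not be listed in deck order.

**Lemma 4.** Let $\beta\in\{0,1\}^d$. Take a kit on $U$ and a solution for the target $w=\beta+\alpha-\alpha'$. Suppose that they share no gap, and that the set $U'$ of coordinates of the solution's cards avoids $U$. Then their gaps can be ordered into a chain of at most $3J$ gaps that starts at $0$, has all its points tame on $U\cup U'$, and ends at $z(\beta)+y_0$, where

$$y_0=\kappa+\sum_t\big(e_{X_t'}-e_{X_t}\big).$$

We call this chain a *ramp to $\beta$*, and $y_0$ its *residue*.

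*Proof.* Start at $0$. Traverse the gaps of $B$ in order, and then the gaps $X_t'-X_t$ in order. Before $B$, insert raising gaps to bring the address to $\alpha$. Before $X_t'-X_t$, insert raising and lowering gaps to bring it to $m(X_t)$. At the end, bring it to $\beta$ in the same way.

There are $2b+3$ such adjustments. Each changes only old digits, and changes each digit at most once. Their total change is $\beta-(\alpha'-\alpha)-w=0$. Hence every digit is raised as often as it is lowered, and so at most $b+1$ times. The kit therefore has enough switch gaps. For each digit, equally many raising and lowering gaps remain, and we append them alternately, starting with the type that keeps the digit in $\{0,1\}$.

The address stays in $\{0,1\}^d$ throughout. Apart from its shift terms, each point is the sum of three things: the non-shift part of some $B_i$, the $y$-parts of the switch gaps used so far, and some of the vectors $e_{X_t'}-e_{X_t}$. On the territory $U_s$ of a switch, the point therefore equals

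$$\varepsilon y+\varepsilon'y'-\gamma(y+y')\qquad\text{with }\varepsilon,\varepsilon',\gamma\in\{0,1\}.$$

This is one of $0,\pm y,\pm y',\pm(y+y')$, so it is ternary. On $U'$ the point is ternary because the pairs are disjoint. On all other non-shift coordinates it agrees with $B_i$. Thus every point is tame. Summing all the gaps gives the stated endpoint, and their number is at most $2J+2b+1\le3J$. □

### C. The Algorithm

The group $G$ divides the other $4J$ groups into $2J$ pairs, called its *slots*. The slots form two *families*, each numbered $1,\dots,J$. At the start of stage $d$, the group holds the following objects, all at level $r+d$ and with no gaps in common.

- The deck $D_d$.
- For each family, $J+1$ kits. These are trivial if $d\le2$.
- If $d\ge2$, for each slot, $J+1$ switches on a shared territory. The switches of a slot numbered $s$ serve the digit $j\in[d-1]$ with $j\equiv s\pmod{d-1}$.

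The first $\rho$ cards of $D_d$ form the *reserve*, which never returns to a deck. We cut it, in order, into the following disjoint pieces:

- $W$ windows;
- $2J+2$ *kit segments* of $h+2J$ cards, $J+1$ for each family;
- $4J$ *loans* of $100J+1$ cards, one for each other group.

**Definition 6 (Good deck).** A deck is *good* if every $h$ consecutive cards include a plain card and, for every target, at least $2J+2$ of the $W$ windows contain a solution.

A group builds at most $2J+2$ ramps per stage. If its deck is good, each ramp can therefore take its solution from a window of its own.

**Step 1 (new kits).** For each kit segment, let $A$ be its first plain card. Take one unused switch from each slot of the segment's family. Form a *switch chain* that starts at $A$ and traverses these $2J$ gaps in slot order. Within a switch, the raising gap comes first if the corresponding digit of $A$ is 0, and second otherwise.

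Riffle this chain for $2J$ steps with the chain formed by $A$ and the next $2J$ cards. Call slot $s$ *intact* if points $2s-2,2s-1,2s$ of the switch chain are consecutive in the output. We require:

> (R1) The first $J$ steps output at least $J/4$ points of the switch chain. The last $J$ steps output at least $J/4=h$ cards. Each digit in $[d-1]$ is served by at least $b+1$ intact slots $s\le J/8$.

Cut the output at a plain card $A'$ that was output in the last $J$ steps. The intact slots $s\le J/8$ lie before this cut, and their gaps form the switches of the new kit. The other gaps before the cut, kept in order and started at $A-e_A$, form its chain $B$.

**Step 2 (new switches).** For each slot, with number $s$, choose $j\in[d]$ with $j\equiv s\pmod d$. Using an unused stage-$d$ kit of the *other* family, build a ramp to the address whose only nonzero digit is $j$. It ends at $z_j+y_0$.

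Let $F$ and $F'$ be the loans to $G$ from the two groups of the slot. The first chain is the ramp followed by the gaps of $F$. The second is $F'-F_0'$. Riffle them for $100J$ steps, and divide the last $90J$ steps into successive triples. We require:

> (R2) The first $10J$ steps output at least $3J$ points of the first chain. At least $J+1$ triples draw from the second, first and second chain, in that order.

In $J+1$ of these triples, take the two gaps between the three points as a new switch of the slot.

**Step 3 (new deck).** Split the cards outside the reserve into two halves, as equal as possible. Let $P$ and $Q$ be these halves, each starting from its first plain card. Using the remaining stage-$d$ kit of each family, build ramps to $m(P_0)$ and $m(Q_0)$, with residues $y_0$ and $y_0'$. Continue the ramps with the gaps of $P$ and $Q$, respectively. Riffle the two resulting chains for $N_d-2\rho$ steps. We require:

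> (R3) Each side is chosen at least $3J$ times in the first $\rho$ steps, and at most $(N_d-2\rho)/2+\rho/4$ times in all.

Each of $P,Q$ has at least $(N_d-\rho-1)/2-h$ gaps, so neither side runs out under (R3). Put

$$u=y_0-e_{P_0},\qquad u'=y_0'-e_{Q_0},\qquad z_{d+1}=u'-u.$$

The last $N_{d+1}$ points output, translated by $-u$, form $D_{d+1}$.

**Algorithm 1** Repeated riffling on $n_b$ coordinates

```
Build D_0 in every group
for d = 0, ..., b-1 do
    stop unless every deck D_d is good
    cut the reserves and distribute the loans
    for each group do
        if d >= 2, perform Step 1
        if d >= 1, perform Step 2
        perform Step 3
    end for
end for
// Stop as soon as (R1), (R2) or (R3) fails
```

**Lemma 5.** For every user, all queries of Algorithm 1 are ternary and halving. Each completed stage supplies the objects required by the next.

*Proof.* Halving follows from Lemmas 1 and 2. We prove the rest by induction on $d$.

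*Territories.* We assign to a switch from Step 2 the territory consisting of the support of $y_0$ and the two groups of its slot. We assign to a kit from Step 1 the coordinates of the single cards in its segment, together with the territories of all $J$ switches used to make it. We will see that this kit has $\kappa=e_{A'}-e_A$.

Say that a ramp *owns* the coordinates of the single cards in its window and in its kit's segment. Its residue is supported on these coordinates. Pieces of reserves are disjoint, never return to a deck, and serve at most one ramp each, so no coordinate has two owners. A shift uses only coordinates owned by its two ramps and those of $P_0,Q_0$, which belong to no reserve. Consequently, at stage $d$:

(a) Switch territories of different slots are disjoint. They avoid all shifts and the cards of $D_d$.

(b) Kit territories avoid $z_1,\dots,z_d$ and the cards of $D_d$. Outside $G$, they meet only groups of the kit's own family. Kits of different families have disjoint territories.

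By (b), Lemma 4 applies to every ramp of the stage.

*Step 1.* A point of the switch chain is $A$, plus the sums of some switches, plus possibly the first gap of one more switch. Its address differs from that of $A$ by at most one flipped digit. By (a), it is tame on the coordinate of $A$ together with the switch territories. The cards after $A$ are tame on a disjoint territory, so (2) applies to every query.

The two gaps of an intact switch are increments of the output, so they form a switch at the next level. Each $B_i$ is a point of the output, minus $e_A$, minus the sums of the switches removed before that point.

Consider the restriction of $B_i$ to $U_s$ for a removed switch $s$. If the output point came from the switch chain, this restriction is 0, because $\sigma_s$ was either both added and subtracted or neither. If the point was a card, the restriction is 0 or $-\sigma_s$. The coordinate of $A$ is 0 or $-1$, so $B_i$ is tame in both cases.

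Condition 2 of Definition 5 holds with $\alpha=m(A)$, $\alpha'=m(A')$ and $\kappa=e_{A'}-e_A$, where digit $d+1$ is set to zero. Digit $d$ vanishes in both addresses because $A$ and $A'$ are plain. By (R1), there are enough switches for the digits in $[d-1]$, which are the old digits at stage $d+1$.

*Step 2.* Each point $F_k'-F_0'$ is ternary and supported on the second group of the slot. The ramp avoids both groups of the slot by (b), since its kit belongs to the other family. After the ramp, the points of the first chain are $z_j+y_0+F_i-F_0$, which are tame and avoid the second group. Thus (2) applies.

By (R2), the ramp is used up within $10J$ steps. A selected triple is therefore

$$F_k'-F_0',\qquad z_j+y_0+F_i-F_0,\qquad F_{k+1}'-F_0'.$$

Its gaps are $z_j+y$ and $-z_j+y'$. Each of $y,y'$ is a sum of three ternary vectors supported in different groups, and $y+y'=F_{k+1}'-F_k'$ is ternary. They form a switch on the assigned territory.

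*Step 3.* After the ramps, the points of the two chains are $P_i+u$ and $Q_i+u'$. The two sides use kits of different families, different windows and different halves. They are therefore tame on disjoint territories, and (2) applies.

By (R3), both ramps are used up within $\rho$ steps. Each card of $D_{d+1}$ is thus $P_i$ or $Q_i+z_{d+1}$ for some $i\ge1$, as (1) requires. The vector $z_{d+1}$ is nonzero and ternary. Its support avoids the earlier shifts and consists of coordinates of discarded single cards. □

We can now state the main result.

**Theorem 1.** There are absolute constants $c>0$ and $b_0$ with the following property. For the uniform prior and all integers $b,n$ with $b_0\le b\le cn^{1/7}$, there is a deterministic strategy such that:

1) for every $\theta^*$, each query it asks lies in $\mathcal Q_{n,1}$ and is halving;

2) it asks at least $cbn$ queries, unless $\theta^*$ lies in a set of prior mass at most $\exp(-cn/b^6)$;

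3) it runs in time $2^{O(b\log b)}n^{O(1)}$.

## IV. Analysis

### A. The Decks Are Good

**Lemma 6.** There is an absolute constant $p>0$ such that the following holds for all large $b$ and all $d\le b$. Suppose that the $h$ cards of a window are each single with probability $1/2$ and have uniform addresses, all independently. Then any given target has a solution in the window with probability at least $p$.

*Proof.* Split the window into $550b^2$ pairs of consecutive cards. With probability at least $1/64$, the last pair consists of a plain card followed by a single card whose new digits match the target. Each other pair consists of two plain cards with probability at least $1/64$. So, with probability at least $1/2$, there are at least $4b^2$ pairs of this second kind.

Condition on these events, on which pairs are of the second kind, and on the addresses in the last pair. The old digits of the other pairs remain independent and uniform. We must find $2b$ pairs of the second kind whose address differences sum to a given vector $w'$. This vector has $d'\le b$ old digits, each of absolute value at most 3.

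Put $t=2b$ and arrange $t^2$ of the pairs in $t$ rows of $t$. Let $Z$ count the choices of one pair per row whose sum is $w'$. In one digit, a sum of $i$ differences equals $a$ with probability

$$\pi_i(a)=4^{-i}\binom{2i}{i+a}\le\pi_i(0).$$

Hence $\mathbb EZ=t^t\prod_j\pi_t(w_j')$. Two choices that agree in exactly $k$ rows both succeed with probability at most $\pi_{t-k}(0)^{d'}\prod_j\pi_t(w_j')$. With $K\sim\mathrm{Bin}(t,1/t)$, this gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\prod_j\frac{\pi_t(0)}{\pi_t(w_j')}\cdot\mathbb E\left[\left(\frac{\pi_{t-K}(0)}{\pi_t(0)}\right)^{b}\right].\tag{3}$$

Each factor of the product is at most

$$\frac{(t+1)(t+2)(t+3)}{t(t-1)(t-2)}=1+O(1/b),$$

so the product is $O(1)$.

For the expectation, note that $\pi_{i-1}(0)/\pi_i(0)=2i/(2i-1)$. When $K\le b$, the integrand is therefore at most $(1+1/(2b))^{Kb}\le e^{K/2}$, and $\mathbb Ee^{K/2}\le\exp(\sqrt e-1)$. When $K>b$, we use $\pi_t(0)\ge1/(2\sqrt t)$ and $\Pr(K>b)\le2^tt^{-b}$. This case contributes at most $(8/\sqrt{2b})^b=O(1)$.

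Thus (3) is bounded by an absolute constant. The lemma follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

**Lemma 7.** Algorithm 1 reaches a deck that is not good with probability at most $e^{-\Omega(b^2)}$.

*Proof.* We first replace the single cards by an independent random subset. In $D_0$, each label repeats an earlier one with conditional probability at most $1/16$. Except with probability $e^{-\Omega(N)}$, there are at most $N/8$ repeats, and hence at least $3N/4$ single cards.

For the analysis only, list the single cards in random order, followed by the other cards in random order. *Flag* an initial segment of this list whose length is an independent $\mathrm{Bin}(N,1/2)$ variable. The labels are exchangeable, so the list is a uniform permutation and the flags are independent fair bits. Except with probability $e^{-\Omega(N)}$, every flagged card is single.

It therefore suffices to prove goodness with "flagged" in place of "single". Call the flag and address of a card its *mark*.

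In Step 3, the tape determines the side $\xi_i\in\{0,1\}$ of the $i$th card of $D_{d+1}$ and its index $k_i$ in that side's chain. This card inherits the mark at position $a_{\xi_i}+k_i$ of $D_d$, with $\xi_i$ appended as a new digit. The integer offsets $a_0,a_1\in[-N,N]$ are the positions of $P_0,Q_0$ minus the lengths of their ramps. The offsets depend on the marks, so we take a union bound over them.

Fix any sequence of offsets for all stages. Define virtual decks of marks by the rule above, starting from the flags of $D_0$. If at some stage the requested positions are not distinct or are out of range, inherit from fresh independent uniform marks instead.

The tape of a stage is independent of the previous virtual deck. By induction, the inherited marks are independent and uniform given that tape, and the appended digits are distinct bits of the tape. Every virtual deck therefore has independent uniform marks. Until the algorithm stops, its actual decks agree with the virtual decks for the offsets that actually occur.

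A virtual deck has $h$ consecutive cards without a plain one with probability at most $N(7/8)^h$. For a fixed target, Lemma 6 shows that the number of windows containing a solution is binomial with mean at least $4(J+1)$. By the Chernoff bound, it is less than $2J+2$ with probability at most $e^{-(J+1)/2}$.

Both bounds are $e^{-\Omega(b^2)}$. There are at most $4^b$ targets, at most $(2N+1)^{2b}=e^{O(b\log b)}$ offset sequences, and $O(b^3)$ choices of group and stage. A union bound completes the proof. □

### B. The Number of Queries

*Proof of Theorem 1.* Each of (R1), (R2) and (R3) is a condition on a single tape.

In (R1), slot $s$ is intact when no card is output while waiting for points $2s-1$ and $2s$ of the switch chain. These events are independent and have probability $1/4$. Each digit is served by at least $550b$ of the first $J/8$ slots, so the last condition of (R1) fails with probability $e^{-\Omega(b)}$.

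The other conditions in (R1) and (R2) ask binomial variables with mean $\Theta(b^2)$ to reach a fixed fraction, smaller than 1, of their means. They fail with probability $e^{-\Omega(b^2)}$. By Hoeffding's inequality, (R3) fails with probability $e^{-\Omega(\rho^2/N)}=e^{-\Omega(b^3)}$.

The number of riffles is polynomial in $b$. Together with Lemma 7, this shows that for large $b$, Algorithm 1 stops early with probability at most $e^{-c_1b}$, for an absolute constant $c_1>0$. If it finishes, Step 3 alone asks at least

$$b(4J+1)N/2=bn_b/66$$

queries.

For small enough $c$ we have $n_b\le n$. Run $k=\lfloor n/n_b\rfloor\ge n/(2n_b)$ copies of Algorithm 1, one after another, on disjoint sets of coordinates. They use independent tapes. For large $b$, the probability that at least half of them stop early is at most

$$2^ke^{-c_1bk/2}\le e^{-c_1bk/4}=e^{-\Omega(n/b^6)}.$$

Otherwise at least $bn/264$ queries are asked. This proves part 2, and part 1 is Lemma 5.

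For part 3, the only expensive operation is the search for solutions. It tries at most $h^{2b+1}$ lists for each window and each of at most $4^b$ targets. □

**Corollary 1.** For the uniform prior and large $n$, some deterministic strategy asks only halving queries from $\mathcal Q_{n,1}$, and asks $\Omega(n^{8/7})$ of them outside a set of users of prior mass $\exp(-\Omega(n^{1/7}))$. For the remaining users it asks $\Omega(n\log n)$.

*Proof.* Take $b=\lfloor cn^{1/7}\rfloor$. Each copy builds its first decks before it can stop. By Lemma 3, this takes at least $rn_b/33$ queries, and $r=\Omega(\log n)$. □

### C. Limits on Any Strategy

Two elementary observations put the theorem in context.

**Proposition 1.** Consider a deterministic strategy with queries in $\mathcal Q_{n,1}$, under the uniform prior.

1) If with probability at least $1/2$ it begins with $k$ halving queries, then $k\le n^2\log_23+1$.

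2) If it begins with $k\ge1$ halving queries for the user $\theta^*$, then one of these queries $v$ satisfies $|v\cdot\theta^*|\le2^{1-k/(n-1)}$.

*Proof.* For part 1, the strategy produces at least $2^{k-1}$ disjoint posterior sets of mass $2^{-k}$. Each is a union of cells of the arrangement of ternary hyperplanes. There are fewer than $3^n$ such hyperplanes, and so at most $3^{n^2}$ cells.

For part 2, let $\delta\le1$ be the smallest of the values $|v\cdot\theta^*|$. For $0<\tau<\delta/2$, every point of $(1-\tau)\theta^*+\tau\Delta^{n-1}$ gives the same answers as $\theta^*$. This set has mass $\tau^{n-1}$, so $\tau^{n-1}\le2^{-k}$. Now let $\tau$ tend to $\delta/2$. □

On random inputs, Karmarkar–Karp differencing achieves an imbalance of $2^{-\Theta(\log^2n)}$ [8]. By part 2, any strategy with $\omega(n\log^2n)$ halving queries finds a smaller imbalance between two disjoint sets. Under worst-case lattice assumptions, no polynomial-time algorithm reaches $2^{-\log^{3+\varepsilon}n}$ on Gaussian inputs [12]. This suggests that Corollary 1 needs superpolynomial time, although we do not give a formal reduction.

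## V. Conclusion and Discussion

Under the uniform prior, knowledge of the best and worst outcomes supports $\Omega(n^{8/7})$ queries of maximal information potential for all but an $\exp(-\Omega(n^{1/7}))$ fraction of users. As in [1], each query bisects an edge of a simplex. The whole gain comes from the choice of edges.

The constants are far too large for practical elicitation, and two theoretical questions remain open. The first is the correct exponent for most users, which lies between $8/7$ and $2$. The second is whether $n^{1+\varepsilon}$ halving queries can be guaranteed for every user, for some fixed $\varepsilon>0$. Our proof does not give this, because it needs the randomness of the answers both to find solutions and to renew the switches.

## References

[1] A. Magra, T. Baarslag, and P. Spreij, "Querying user preferences in automated negotiation," in *IEEE International Conference on Agents (ICA)*, 2023.

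[2] S. N. Pallone, P. I. Frazier, and S. G. Henderson, "Bayes-optimal entropy pursuit for active choice-based preference learning," arXiv:1702.07694, 2017.

[3] L. Ge, B. Juba, and Y. Vorobeychik, "Learning linear utility functions from pairwise comparison queries," arXiv:2405.02612, 2024.

[4] D. M. Kane, S. Lovett, and S. Moran, "Near-optimal linear decision trees for k-SUM and related problems," *Journal of the ACM*, vol. 66, no. 3, 2019.

[5] V. Cohen-Addad *et al.*, "Combinatorial optimization using comparison oracles," arXiv:2511.15142, 2025.

[6] N. Karmarkar and R. M. Karp, "The differencing method of set partitioning," technical report, University of California, Berkeley, 1982.

[7] G. S. Lueker, "A note on the average-case behavior of a simple differencing method for partitioning," *Operations Research Letters*, vol. 6, 1987.

[8] B. Yakir, "The differencing algorithm LDM for partitioning: a proof of a conjecture of Karmarkar and Karp," *Mathematics of Operations Research*, vol. 21, 1996.

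[9] S. Boettcher and S. Mertens, "Analysis of the Karmarkar-Karp differencing algorithm," arXiv:0802.4040, 2008.

[10] D. Bayer and P. Diaconis, "Trailing the dovetail shuffle to its lair," *Annals of Applied Probability*, vol. 2, 1992.

[11] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, "Probabilistic analysis of optimum partitioning," *Journal of Applied Probability*, vol. 23, 1986.

[12] N. Vafa and V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," arXiv:2501.16517, 2025.
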